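\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bV}{\mathbb V}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bR}{\mathbb R}
\newcommand{\tP}{\widetilde P}
\newcommand{\tS}{\widetilde S}
\newcommand{\sE}{\mathsf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\ple}{\preccurlyeq}

\title{Inexact projected gradient methods with variable metrics:\\
long steps give the optimal rate at every inexactness level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact projected preconditioned gradient descent (IPPGD) method of Guo and Zou has a step size $\alpha$ and a relaxation parameter $\tau$. With exact projections only the product $\tau\alpha$ matters. We ask how this product should be split when the projections are inexact and the metrics change arbitrarily. For an objective that is $\mu$-strongly convex and $L$-smooth in each metric, we show that the long step $\alpha=(1/\mu+1/L)/2$ with $\tau=4\mu L/(L+\mu)^2$ contracts the energy error by $(L-\mu)/(L+\mu)$, up to an additive bias of optimal order. This is the optimal factor of the exact method. It holds at every inexactness level, with no condition linking consecutive metrics, and no other pair $(\alpha,\tau)$ attains it. We also find in closed form all pairs with $\tau\le1$ that give such an unconditional contraction. Short steps are excluded: if $L/\mu>9$, the method can diverge for every $\alpha\le1/L$, however small $\tau$ is. Finally, a multiplier update removes the bias and gives global linear convergence to the true minimizer.
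\end{abstract}

\section{Introduction}
Let $\bV$ and $\bQ$ be real Hilbert spaces, let $f:\bV\to\bR$ be smooth and strongly convex, and let $B:\bV\to\bQ$ be linear, bounded and onto. We consider the problem
\begin{equation}\label{prob}
\min_{u\in\bV} f(u)\qquad\text{subject to}\quad Bu=0,
\end{equation}
whose solution is denoted by $u^\star$. Projecting onto $\ker(B)$ in a metric $M_k$ requires the inverse of the Schur complement $S_k=BM_k^{-1}B^T$. For discretized partial differential equations (PDEs) it is much cheaper to apply an approximate inverse $\tS_k^{-1}$, such as a few multigrid cycles. This leads to the inexact projection and the inexact projected gradient map
\begin{equation}\label{maps}
\tP_k=I-M_k^{-1}B^T\tS_k^{-1}B,\qquad
\phi_k(u)=\tP_k\bigl(u-\alpha M_k^{-1}\nabla f(u)\bigr).
\end{equation}
Guo and Zou \cite{GZ} modeled the iteration $u_{k+1}=\phi_k(u_k)$ by a flow of Antipin's type \cite{Antipin}. Discretizing that flow, they obtained the relaxed inexact projected preconditioned gradient descent (IPPGD) method
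\begin{equation}\label{ippgd}
u_{k+1}=(1-\tau)u_k+\tau\phi_k(u_k).
\end{equation}

If the projections are exact and $u_0$ is feasible, then \eqref{ippgd} is projected gradient descent with the step $\beta=\tau\alpha$, and the two parameters cannot be told apart. With inexact projections they can. This raises the question studied here: \emph{how should $\beta$ be split between $\alpha$ and $\tau$, and can a good splitting make the method insensitive both to the inexactness and to the changes of metric?}

Existing results restrict at least one of these two features. Let $\mu$ and $L$ be the convexity and Lipschitz constants of $f$ in the current metric, and let $\kappa=L/\mu$. The linear convergence theorem in \cite[Section 6]{GZ} takes a short step $\alpha\lesssim1/L$ and an inexactness level $\delta=O(\kappa^{-2})$. It also assumes that the distance of the metrics from a limiting one is controlled by the current error. Its contraction factor is at best $1-1/(144\kappa^4)$, and it is left open there whether the assumptions on the metrics are needed. The quasi-Fej\'er theory of variable metric splitting requires summable changes of metric \cite{CV,LMN}. Line-search methods accept arbitrary bounded metrics, but use inexact projections that return feasible points \cite{BMR,BLPP,FLP}, which $\tP_k$ does not. Primal--dual methods reach accelerated rates with fixed preconditioners \cite{SCKR,CW}; see \cite{CGW} for a Lyapunov analysis with variable ones.

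Our answer is to take $\alpha$ long and $\tau$ small, namely
\begin{equation}\label{opt}
\alpha=\frac12\Bigl(\frac1\mu+\frac1L\Bigr),\qquad \tau=1-\rho^2,\qquad\text{where}\quad\rho=\frac{\kappa-1}{\kappa+1}.
\end{equation}
The product is the classical step $\beta=2/(L+\mu)$. With \eqref{opt}, each iteration multiplies the energy error by at most $\rho$, up to an additive term proportional to the inexactness (Theorem~\ref{thm_opt} and Corollary~\ref{cor_err}). The metrics may change arbitrarily and $\delta$ may be arbitrarily close to $1$. The factor $\rho$ cannot be improved even for exact projections. Under arbitrary variable preconditioning it is the worst-case factor of the conjugate gradient method as well \cite{KL}. The splitting is decisive: with the same $\beta$ and $\tau=1$, the error can be multiplied at every step by nearly $(\kappa-1)/(2\sqrt\kappa)$.

We also determine all pairs that work. For $0<\tau\le1$, the method contracts uniformly over all metrics and inexactness levels if and only if
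\begin{equation}\label{region}
\beta<\frac2L\qquad\text{and}\qquad
\sqrt{\frac1\mu-\frac\beta2}-\sqrt{\frac1L-\frac\beta2}<2\sqrt{\alpha-\frac\beta2},
\end{equation}
and \eqref{opt} is the only pair with the factor $\rho$ (Theorems~\ref{thm_region} and~\ref{thm_sharp}). Thus unconditional stability imposes a \emph{lower} bound on the step size. The additive term is of optimal order for every choice of parameters (Theorem~\ref{thm_floor}), and a multiplier update removes it (Theorem~\ref{thm_mult}).

Two ingredients come from other settings. A step of order $1/\mu$ followed by a relaxation of order $1/\kappa$ was used by Allen-Zhu, Hazan, Hu and Li \cite{AHHL}, in a fixed metric, to replace projections onto a trace-norm ball by low-rank ones. The inequality in Lemma~\ref{lem_opt} is in essence the smooth part of the certificate by which Taylor, Hendrickx and Glineur \cite{THG} found the exact rate of the proximal gradient method. What we observe is that, precisely for the pair \eqref{opt}, its remainder has a sign for every inexact projection in every metric. To our knowledge, the resulting theorem, the region \eqref{region} and their sharpness are new.

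Section~\ref{sec_flow} introduces the flow and the assumptions, and Section~\ref{sec_prelim} prepares two estimates. Sections~\ref{sec_cont} and~\ref{sec_disc} treat the continuous and discrete levels. Section~\ref{sec_sharp} proves sharpness, Section~\ref{sec_mult} removes the bias, and Section~\ref{sec_concl} concludes.

\section{The flow and the inexact projection}\label{sec_flow}
An operator is called SPD if it is bounded, self-adjoint and coercive. We write $\|u\|_M^2=\langle u,Mu\rangle$, and $Q\ple R$ means that $R-Q$ is positive semidefinite. The function $f$ is continuously differentiable. Its Bregman divergence and the associated energy error are
\[
D_f(u,w)=f(u)-f(w)-\langle\nabla f(w),u-w\rangle,\qquad \sE(u,w)=\sqrt{2D_f(u,w)}.
\]
For quadratic $f$, $\sE(u,w)$ is the energy norm of $u-w$. It does not involve the metric.

The method \eqref{ippgd} is the forward Euler scheme, with time step $\tau$, for the flow
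\begin{equation}\label{flow}
u'(t)=\phi_t(u(t))-u(t),
\end{equation}
where $\phi_t$ is built from $M_t$ and $\tS_t$ as in \eqref{maps}. Throughout, $\alpha>0$, $0<\tau\le1$ and $\beta=\tau\alpha$. The following assumption is in force in all results, with $t$ in place of $k$ for the flow.

\begin{assumption}\label{asm}
The operators $M_k$ and $\tS_k$ are SPD, and there are constants $0<\mu<L$ and inexactness levels $\delta_k\in[0,1)$ such that, for every $k$:
\begin{itemize}
\item[\textbf{(A1)}] $\frac\mu2\|u-w\|_{M_k}^2\le D_f(u,w)\le\frac L2\|u-w\|_{M_k}^2$ for all $u,w\in\bV$;
\item[\textbf{(A2)}] $(1-\delta_k)\tS_k\ple S_k\ple\tS_k$.
\end{itemize}
\end{assumption}

Each condition concerns a single index, so $M_k$ and $\tS_k$ may depend on the iterates in any way. Any SPD approximation of $S_k$ satisfies (A2) after scaling. Note that (A1) implies $M_j\ple\kappa M_k$ for all $j,k$.

\begin{lemma}\label{lem_proj}
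In the $M_k$-inner product, $\tP_k$ is self-adjoint, equals the identity on $\ker(B)$, and has spectrum in $[0,\delta_k]$ on the orthogonal complement of $\ker(B)$. In particular,
\begin{equation}\label{firm}
\langle\tP_k\xi-\xi,\,M_k\tP_k\xi\rangle\le0\qquad\forall\xi\in\bV.
\end{equation}
\end{lemma}
\begin{proof}
The first two claims follow from \eqref{maps}. The map $q\mapsto M_k^{-1}B^Tq$ is an isometry from $(\bQ,\|\cdot\|_{S_k})$ onto the complement. It transforms $\tP_k$ into $I-\tS_k^{-1}S_k$, whose spectrum lies in $[0,\delta_k]$ by (A2). Finally, \eqref{firm} holds for every self-adjoint operator with spectrum in $[0,1]$.
\end{proof}

\section{Preliminaries for the analysis}\label{sec_prelim}
All our upper bounds concern one step. We therefore fix one index and drop it, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $M$-inner product and norm. For $u,w\in\bV$, set
\begin{equation}\label{notation}
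F(z)=D_f(w+z,w),\qquad e=u-w,\qquad g=M^{-1}\bigl(\nabla f(u)-\nabla f(w)\bigr).
\end{equation}
Then $F$ has its minimum $0$ at the origin, and $g$ is its gradient at $e$ in the $M$-inner product.

\subsection{Convexity and Lipschitz properties}
We use the following standard fact \cite[Theorem 2.1.5]{Nesterov}. If $0\le D_\psi(x,y)\le\frac K2\|x-y\|^2$ for all $x,y$, then
\begin{equation}\label{coco}
D_\psi(x,y)\ge\frac1{2K}\|\psi'(x)-\psi'(y)\|^2,
\end{equation}
where $\psi'$ is the gradient in the same inner product. In particular, $\|F'(z)\|^2\le2LF(z)$.

\begin{lemma}[Two-point upper bound]\label{lem_two}
Let $\Delta=L-\mu$, and define $a,b\in\bV$ and $\Phi\in\bR$ by
\[
e=a+b,\qquad g=La+\mu b,\qquad F(e)=\Phi+\frac\Delta2\|a\|^2+\frac\mu2\|e\|^2.
\]
Then $0\le\Phi\le\Delta(a,b)$, and for all $\theta\in[0,1]$ and $s\in\bV$,
\begin{equation}\label{two}
F(\theta b+s)\le\theta\Phi+\frac\Delta2\|s\|^2+\frac\mu2\|\theta b+s\|^2.
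\end{equation}
\end{lemma}
\begin{proof}
Let $\psi=F-\frac\mu2\|\cdot\|^2$. By (A1), $0\le D_\psi(x,y)\le\frac\Delta2\|x-y\|^2$. Moreover $\psi(0)=0$, $\psi'(0)=0$, $\psi'(e)=\Delta a$ and $\Phi=\psi(e)-\frac\Delta2\|a\|^2$. Applying \eqref{coco} to the pairs $(e,0)$ and $(0,e)$ gives the two bounds on $\Phi$. Since $b+s=e+(s-a)$, we have
\[
\psi(b+s)\le\psi(e)+\Delta(a,s-a)+\frac\Delta2\|s-a\|^2=\Phi+\frac\Delta2\|s\|^2,
\]
and likewise $\psi(s)\le\frac\Delta2\|s\|^2$. Now \eqref{two} follows from $\theta b+s=\theta(b+s)+(1-\theta)s$ and the convexity of $\psi$.
\end{proof}

As $\Delta a=g-\mu e$ and $\Delta b=Le-g$, the lemma contains the familiar inequality
\begin{equation}\label{sector}
(g-\mu e,\,Le-g)\ge0.
\end{equation}

\subsection{Outline of proof}
The difficulty is that $\tP_k$ is nonexpansive only in the $M_k$-norm, and passing to the next norm may cost a factor $\sqrt\kappa$. As in \cite{GZ}, we use $D_f$ as a Lyapunov function because it is free of the metric. Unlike there, we add no term for the constraint violation. All that we retain about the projection is the sign of
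\begin{equation}\label{Gamma}
\Gamma(d)=(g-d,\,e-\alpha d).
\end{equation}

\begin{lemma}[Reduction]\label{lem_red}
Define $d$ by $\phi(u)-\phi(w)=e-\alpha d$. Then $\Gamma(d)\le0$, and $u^+=(1-\tau)u+\tau\phi(u)$ satisfies
\[
\sE(u^+,w)\le\sqrt{2F(e-\beta d)}+\tau\sqrt L\,\|\phi(w)-w\|.
\]
\end{lemma}
\begin{proof}
With $\xi=e-\alpha g$ we have $e-\alpha d=\tP\xi$ and $\alpha(g-d)=\tP\xi-\xi$. Hence \eqref{firm} gives $\Gamma(d)\le0$. Next, $u^+-w=z+h$ with $z=e-\beta d$ and $h=\tau(\phi(w)-w)$, and
\[
2F(z+h)\le2F(z)+2\|F'(z)\|\|h\|+L\|h\|^2\le\bigl(\sqrt{2F(z)}+\sqrt L\|h\|\bigr)^2.\qedhere
\]
\end{proof}

It therefore suffices to prove an inequality $F(e-\beta d)\le r^2F(e)+\nu\,\Gamma(d)$, with $\nu\ge0$, for \emph{all} $d\in\bV$. Such an inequality involves neither $B$ nor $\tS$.

\section{Stability at the continuous level}\label{sec_cont}
The effect of a long step is easiest to see for the flow. Define the critical step size
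\begin{equation}\label{alphac}
\alpha_c=\frac14\Bigl(\frac1{\sqrt\mu}-\frac1{\sqrt L}\Bigr)^2.
\end{equation}

\begin{theorem}[Strong Lyapunov property]\label{thm_flow}
Let $\alpha>\alpha_c$ and $w\in\bV$. Along every locally absolutely continuous solution of \eqref{flow}, the function $\cE(t)=D_f(u(t),w)$ satisfies, almost everywhere,
\[
\cE'\le-\omega\,\cE+\sqrt{2L\cE}\,\|\phi_t(w)-w\|_{M_t},\qquad
\omega=\frac{\alpha-\alpha_c}{\alpha+(\mu L)^{-1/2}}.
\]
If $\alpha\ge1/(2\mu)$, the same holds with $\omega=1$.
\end{theorem}
\begin{proof}
With $d$ as in Lemma~\ref{lem_red}, we have $\cE'=-\alpha(g,d)+(g,\phi(w)-w)$. Since $\|g\|^2\le2L\cE$, it remains to show that $\alpha(g,d)\ge\omega F(e)$. For any $\sigma\ge0$, the inequality $\Gamma(d)\le0$ gives
\begin{equation}\label{flow1}
(\alpha+\sigma)(g,d)\ge(g,e)+\alpha\|d\|^2-(d,e-\sigma g)\ge(g,e)-\frac{\|e-\sigma g\|^2}{4\alpha}.
\end{equation}
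By (A1), $(g,e)\ge F(e)+\frac\mu2\|e\|^2$. Taking $\sigma=0$ proves the last claim. For $\sigma=(\mu L)^{-1/2}$, \eqref{sector} is equivalent to $\|e-\sigma g\|^2\le4\alpha_c(g,e)$. Then \eqref{flow1} yields $\alpha(g,d)\ge\omega(g,e)\ge\omega F(e)$.
\end{proof}

Theorem~\ref{thm_sharp} shows that the flow can diverge for every $\alpha<\alpha_c$.

\section{Convergence at the discrete level}\label{sec_disc}

\subsection{The optimal parameters}
\begin{lemma}\label{lem_opt}
For the parameters \eqref{opt} and all $d\in\bV$,
\[
F(e-\beta d)\le\rho^2F(e)+\tau\,\Gamma(d).
\]
\end{lemma}
\begin{proof}
We have $\beta\mu=1-\rho$, $\beta L=1+\rho$ and $(1-\rho)\Delta=2\mu\rho$. Hence $e-\beta g=\rho(b-a)$ in the notation of Lemma~\ref{lem_two}. Put $z=e-\beta d$ and $h=\beta(g-d)$, so that $z=\rho b+s$ with $s=h-\rho a$. By \eqref{two} with $\theta=\rho$,
\[
F(z)-\rho^2F(e)\le\rho(1-\rho)\Phi+\frac L2\bigl(\|s\|^2-\rho^2\|a\|^2\bigr)+\mu\rho(b,s)-\mu\rho^2(a,b).
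\]
The upper bound on $\Phi$ gives $\rho(1-\rho)\Phi\le2\mu\rho^2(a,b)$. Therefore
\[
F(z)-\rho^2F(e)\le\Bigl(h,\ \frac L2h-\rho La+\rho\mu b\Bigr).
\]
On the other hand, $\tau(e-\alpha d)=z-\rho^2e=h-\rho(1+\rho)a+\rho(1-\rho)b$, so that
\[
\tau\,\Gamma(d)=\frac1\beta(h,z-\rho^2e)=\Bigl(h,\ \frac{L+\mu}2h-\rho La+\rho\mu b\Bigr).
\]
This exceeds the preceding bound by $\frac\mu2\|h\|^2$.
\end{proof}

\begin{theorem}[Optimal contraction]\label{thm_opt}
For the parameters \eqref{opt}, the iterates of \eqref{ippgd} satisfy, for all $w\in\bV$ and $k\ge0$,
\begin{equation}\label{master}
\sE(u_{k+1},w)\le\frac{\kappa-1}{\kappa+1}\,\sE(u_k,w)+\tau\sqrt L\,\|\phi_k(w)-w\|_{M_k}.
\end{equation}
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem_red} and~\ref{lem_opt}.
\end{proof}

We apply \eqref{master} with two reference points. The first is $u^\star$. For the second, let $R_k=\tS_k-S_k$ be the \emph{Schur defect}. Given a bounded, self-adjoint, positive semidefinite $R_\star$, consider
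\begin{equation}\label{equil}
\nabla f(u_\phi^\star)+B^T\lambda_\star=0,\qquad Bu_\phi^\star=\alpha R_\star\lambda_\star.
\end{equation}
This system has a unique solution. Indeed, it is the optimality system of the strongly convex function $\lambda\mapsto f^*(-B^T\lambda)+\frac\alpha2\langle\lambda,R_\star\lambda\rangle$, where $f^*$ is the convex conjugate. Substituting \eqref{equil} into \eqref{maps} gives
\begin{equation}\label{resid}
\phi_k(u_\phi^\star)-u_\phi^\star=\alpha M_k^{-1}B^T\tS_k^{-1}(R_k-R_\star)\lambda_\star.
\end{equation}
Thus $u_\phi^\star$ is the equilibrium, in the sense of \cite{GZ}, of every pair $(M,\tS)$ whose defect is $R_\star$.

\begin{corollary}[Error estimates]\label{cor_err}
Use the parameters \eqref{opt}.
\begin{itemize}
\item[(i)] Let $\delta=\sup_k\delta_k$ and $G=\sup_k\|\nabla f(u^\star)\|_{M_k^{-1}}$, which is finite. Then
\begin{equation}\label{floor}
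\sE(u_k,u^\star)\le\rho^k\,\sE(u_0,u^\star)+\frac{\sqrt L}{\mu}\,G\delta.
\end{equation}
If $\delta_k\to0$, then $u_k\to u^\star$.
\item[(ii)] Let $\epsilon_k=\|(R_k-R_\star)\lambda_\star\|_{\tS_k^{-1}}$. If $\epsilon_k\to0$, then $u_k\to u_\phi^\star$. If $\epsilon_k\le\frac{\mu}{2\sqrt L}\sE(u_k,u_\phi^\star)$ for all $k$, then
\[
\sE(u_k,u_\phi^\star)\le\Bigl(\frac\kappa{\kappa+1}\Bigr)^k\sE(u_0,u_\phi^\star).
\]
\end{itemize}
\end{corollary}
\begin{proof}
The vector $M_k^{-1}\nabla f(u^\star)$ is $M_k$-orthogonal to $\ker(B)$. By Lemma~\ref{lem_proj}, $\|\phi_k(u^\star)-u^\star\|_{M_k}\le\alpha G\delta_k$. By \eqref{resid} and $S_k\ple\tS_k$, we have $\|\phi_k(u_\phi^\star)-u_\phi^\star\|_{M_k}\le\alpha\epsilon_k$. Insert these bounds into \eqref{master} and iterate, using $\beta\mu=1-\rho$ and $(1+\rho)/2=\kappa/(\kappa+1)$.
\end{proof}

In (ii) only the defects have to settle; the metrics need not converge.

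The proof of Theorem~\ref{thm_opt} uses only the firm nonexpansiveness \eqref{firm}. It therefore also gives a result on variable metric forward--backward splitting, in which there is no bias and no summability condition of the kind used in \cite{CV}.

\begin{corollary}[Monotone inclusions]
Let $A$ be maximally monotone on $\bV$, let $0\in\nabla f(\bar u)+A\bar u$, and let $\{M_k\}$ be any sequence satisfying (A1). If $\phi_k(u)=(M_k+\alpha A)^{-1}(M_ku-\alpha\nabla f(u))$, then \eqref{ippgd} with \eqref{opt} satisfies $\sE(u_k,\bar u)\le\rho^k\sE(u_0,\bar u)$.
\end{corollary}
\begin{proof}
The resolvent of $\alpha M_k^{-1}A$ is firmly nonexpansive in the $M_k$-inner product, so Lemma~\ref{lem_red} remains valid. Moreover $\phi_k(\bar u)=\bar u$ for every $k$.
\end{proof}

\begin{remark}
Two comments on Theorem~\ref{thm_opt} are in order.
\begin{itemize}
\item Only bounds on the convexity and Lipschitz constants are needed. Since \eqref{master} concerns one step, these bounds, and with them $\alpha$ and $\tau$, may also depend on $k$.
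\item Any $\beta\in(0,2/(L+\mu)]$ can be used. Replacing $L$ by $2/\beta-\mu$ in Lemma~\ref{lem_opt} shows that $\tau=1-(1-\beta\mu)^2$ and $\alpha=\beta/\tau$ give the factor $1-\beta\mu$ of the exact method. As $\beta\to0$, this $\alpha$ tends to the value $1/(2\mu)$ in Theorem~\ref{thm_flow}.
\end{itemize}
\end{remark}

\subsection{The region of unconditional stability}
\begin{theorem}[Unconditional contraction]\label{thm_region}
If \eqref{region} holds, then there is $r<1$, depending only on $\mu,L,\alpha,\tau$, such that for all $w\in\bV$ and $k\ge0$,
\begin{equation}\label{masterr}
\sE(u_{k+1},w)\le r\,\sE(u_k,w)+\tau\sqrt L\,\|\phi_k(w)-w\|_{M_k}.
\end{equation}
In particular, all trajectories are bounded.
\end{theorem}
\begin{proof}
\textbf{Step 1}. We enlarge the interval $[\mu,L]$. Let $c=\sqrt{\alpha-\beta/2}$, and take $t>0$ slightly smaller than $c+\sqrt{1/L-\beta/2}$. By \eqref{region}, $t+c>\sqrt{1/\mu-\beta/2}$ and $|t-c|<\sqrt{1/L-\beta/2}$. Define
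\[
\frac1{\mu_1}=(t+c)^2+\frac\beta2=\alpha+t^2+2tc,\qquad
\frac1{L_1}=(t-c)^2+\frac\beta2=\alpha+t^2-2tc.
\]
Then $0<\mu_1<\mu<L<L_1$. We apply Lemma~\ref{lem_two} with $\mu_1$, $L_1$ and $\Delta_1=L_1-\mu_1$, so that now $e=a+b$ and $g=L_1a+\mu_1b$.

\textbf{Step 2}. We bound the change of $F$. Let $\gamma=\alpha+tc$ and $\theta=1-\beta/\gamma$, which lies in $[0,1]$ because $\tau\le1$. Write $b=\gamma x$ and $d=x+y$. Then $e-\beta d=\theta b+(a-\beta y)$. From \eqref{two} and $\Phi\ge0$,
\[
F(e-\beta d)-F(e)\le\frac{\Delta_1}2\bigl(\|a-\beta y\|^2-\|a\|^2\bigr)+\frac{\mu_1}2\bigl(\|e-\beta d\|^2-\|e\|^2\bigr)=\beta X,
\]
where, since $\gamma-\beta/2=c(t+c)$,
\[
X=-L_1(a,y)+\frac{L_1\beta}2\|y\|^2-\mu_1(a,x)-\mu_1c(t+c)\|x\|^2-\mu_1(\gamma-\beta)(x,y).
\]

\textbf{Step 3}. We compare $X$ with $\Gamma$. As $\mu_1\gamma-1=-\mu_1t(t+c)$, we have
\[
\Gamma(d)=\bigl(L_1a-\mu_1t(t+c)x-y,\ a+tc\,x-\alpha y\bigr).
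\]
We claim that
\begin{equation}\label{identity}
\Gamma(d)-t^2X=L_1\|a-(\alpha-tc)y\|^2+\Delta_1tc\,(a,x).
\end{equation}
On the left, $\|a\|^2$ has the coefficient $L_1$ and $\|x\|^2$ has the coefficient $0$. The other coefficients are
\begin{align*}
(x,y):&\quad \alpha\mu_1t(t+c)-tc+\mu_1t^2(\gamma-\beta)=\mu_1t^2(2\alpha-2c^2-\beta)=0,\\
(a,x):&\quad L_1tc-\mu_1t(t+c)+\mu_1t^2=\Delta_1tc,\\
(a,y):&\quad -L_1\alpha-1+L_1t^2=-2L_1(\alpha-tc),\\
\|y\|^2:&\quad \alpha-L_1\beta t^2/2=L_1(\alpha-tc)^2.
\end{align*}
This proves \eqref{identity}.

\textbf{Step 4}. Write $g-\mu_1e=(g-\mu e)+(\mu-\mu_1)e$ and $L_1e-g=(Le-g)+(L_1-L)e$. By \eqref{sector} and $\mu\|e\|^2\le(g,e)\le L\|e\|^2$,
\[
\Delta_1^2(a,b)=(g-\mu_1e,L_1e-g)\ge(\mu-\mu_1)(L_1-L)\|e\|^2\ge\frac2L(\mu-\mu_1)(L_1-L)F(e).
\]
If $\Gamma(d)\le0$, Steps 2 and 3 therefore give
\[
F(e-\beta d)\le F(e)-\frac{\beta\Delta_1c}{t\gamma}(a,b)\le\Bigl(1-\frac{2\beta c(\mu-\mu_1)(L_1-L)}{t\gamma L\Delta_1}\Bigr)F(e).
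\]
Lemma~\ref{lem_red} yields \eqref{masterr}. Boundedness follows with $w=u^\star$, as in Corollary~\ref{cor_err}.
\end{proof}

\section{Sharpness}\label{sec_sharp}

\subsection{Rotating metrics}
Let $\bV=\bR\times\bR^2$, $B(x,y)=y$ and $f(u)=\frac12|u|^2$, where $|\cdot|$ is the Euclidean norm. Then $u^\star=0$ is a fixed point of every $\phi_k$, and $\sE(u,0)=|u|$. Let $N=\operatorname{diag}(1/\mu,1/L)$. For $m\in[1/L,1/\mu]$, choose an orthonormal basis $\zeta,\zeta^\perp$ of $\bR^2$ with
\[
N\zeta=m\zeta+s_m\zeta^\perp,\qquad s_m=\sqrt{(1/\mu-m)(m-1/L)}.
\]
Such a basis exists, because $\zeta^TN\zeta=m$ implies $|N\zeta|^2-m^2=s_m^2$ for a unit vector $\zeta$. For $\delta\in[0,1)$ and a rotation $O$ of $\bR^2$, set
\begin{equation}\label{example}
M=\operatorname{diag}(1/L,\ ONO^T),\qquad
\tS^{-1}=O\Bigl(N-\frac\delta mN\zeta\zeta^TN\Bigr)O^T.
\end{equation}
Here $S^{-1}=ONO^T$ and $0\ple N\zeta\zeta^TN/m\ple N$, so Assumption~\ref{asm} holds with the level $\delta$. A direct computation gives $\phi(0,y)-(0,y)=(0,OH_{m,\delta}O^Ty)$, where, in the basis $\zeta,\zeta^\perp$,
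\[
H_{m,\delta}=-I+\frac\delta m\,\zeta\zeta^T(N-\alpha I)=
\begin{pmatrix}-1+\delta(1-\alpha/m)&\delta s_m/m\\0&-1\end{pmatrix}.
\]
We also use this matrix at $\delta=1$, and define
\[
T_m=I+\tau H_{m,1}=\begin{pmatrix}1-\beta/m&\tau s_m/m\\0&1-\tau\end{pmatrix},\qquad
r_\star=\max_m\|T_m\|_2.
\]

\begin{lemma}\label{lem_rot}
For every $0<r<r_\star$ there are $m$, $\delta<1$ and a rotation $O(y)$, smooth in $y\ne0$, such that \eqref{ippgd} with \eqref{example} and $O=O(Bu_k)$ satisfies $|u_k|\ge r^k|u_0|$ for every $u_0=(0,y_0)\ne0$. If $H_{m,1}+H_{m,1}^T$ has a positive eigenvalue for some $m$, then a rule of the same kind makes the flow \eqref{flow} diverge exponentially.
\end{lemma}
\begin{proof}
By continuity, there are $m$, $\delta<1$ and a unit vector $\eta$ with $|(I+\tau H_{m,\delta})\eta|\ge r$. Let $O(y)$ be the rotation taking $\eta$ to $y/|y|$. Then $|y_{k+1}|\ge r|y_k|$. For the flow, choose $\delta<1$ and $\eta$ with $\eta^TH_{m,\delta}\eta>0$. The same rule gives $|y|'=(\eta^TH_{m,\delta}\eta)|y|$.
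\end{proof}

\begin{theorem}[Necessity and uniqueness]\label{thm_sharp}
The following statements hold.
\begin{itemize}
\item[(i)] If \eqref{region} fails, then $r_\star\ge1$. Hence no $r<1$ makes \eqref{masterr} valid for all data satisfying Assumption~\ref{asm}.
\item[(ii)] If $\beta>2/L$, or if $\beta\le2/L$ and the second inequality in \eqref{region} is strictly reversed, then $r_\star>1$. Hence \eqref{ippgd} can diverge exponentially. The flow can diverge exponentially whenever $\alpha<\alpha_c$.
\item[(iii)] For every pair $(\alpha,\tau)$ other than \eqref{opt}, we have $r_\star>\rho$.
\end{itemize}
\end{theorem}
\begin{proof}
The endpoint values of $m$ give
\begin{equation}\label{endpoints}
r_\star\ge\max\{|1-\beta\mu|,|1-\beta L|\}.
\end{equation}
For $r>0$, let
\[
J_m(r)=m^2\det(r^2I-T_m^TT_m)=\bigl(r^2m^2-(m-\beta)^2\bigr)\bigl(r^2-(1-\tau)^2\bigr)-r^2\tau^2s_m^2.
\]
If $J_m(r)\le0$, then $r_\star\ge r$. If $J_m(r)<0$, then $r_\star>r$.

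By \eqref{endpoints}, we may assume $\beta<2/L$ in (i) and $\beta\le2/L$ in (ii). Put $n_1=1/\mu-\beta/2$, $n_2=1/L-\beta/2$ and $n=m-\beta/2\in[n_2,n_1]$. For $n>0$,
\[
J_m(1)=\tau^2n\Bigl(4\bigl(\alpha-\tfrac\beta2\bigr)-\frac{(n_1-n)(n-n_2)}n\Bigr).
\]
The supremum of the last fraction is $(\sqrt{n_1}-\sqrt{n_2})^2$, and it is attained at $n=\sqrt{n_1n_2}$ when $n_2>0$. With Lemma~\ref{lem_rot}, this proves (i) and the discrete part of (ii). For the flow, take $m=(\mu L)^{-1/2}$. Then $s_m^2=4\alpha_cm$, and $\det(H_{m,1}+H_{m,1}^T)=4(\alpha-\alpha_c)/m<0$.

For (iii), \eqref{endpoints} gives $r_\star>\rho$ unless $\beta=2/(L+\mu)$. For this $\beta$ we have $\rho^2m^2-(m-\beta)^2=(1-\rho^2)s_m^2$, since both sides are quadratics in $m$ with the same roots and leading coefficient. Consequently
\[
J_m(\rho)=s_m^2\Bigl((1-\rho^2)\bigl(\rho^2-(1-\tau)^2\bigr)-\rho^2\tau^2\Bigr)=-s_m^2\bigl(\tau-(1-\rho^2)\bigr)^2.
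\]
This is negative for $1/L<m<1/\mu$, unless $\tau=1-\rho^2$.
\end{proof}

\begin{corollary}[Both parameters are needed]\label{cor_both}
If $\kappa>3+2\sqrt2$, the unrelaxed method ($\tau=1$) can diverge exponentially for every $\alpha>0$. If $\kappa>9$ and $\alpha\le1/L$, the flow can diverge exponentially, and so can \eqref{ippgd} for every $\tau\in(0,1]$.
\end{corollary}
\begin{proof}
Let $x=\beta L/2$. By Theorem~\ref{thm_sharp}(ii) we may assume $x\le1$. For $\tau=1$, the second inequality in \eqref{region} reads $\kappa<1+4x+4\sqrt{x(1-x)}$, and the maximum of the right side is $3+2\sqrt2$. For $\alpha\le1/L$ and $\kappa>9$, we have
\[
\sqrt{\kappa-x}>3\sqrt{1-x}\ge\sqrt{1-x}+2\sqrt{\alpha L-x},
\]
and also $\alpha_c>1/L$.
\end{proof}

\begin{remark}
The instability is neither weak nor confined to $\delta$ near $1$. Note that $\max_ms_m/m=(\kappa-1)/(2\sqrt\kappa)$.
\begin{itemize}
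\item For $\tau=1$ and $\beta=2/(L+\mu)$, we get $\|T_m\|_2^2=\rho^2(1+s_m^2/m^2)$, and hence $r_\star=(\kappa-1)/(2\sqrt\kappa)$. For $\kappa=100$ this is $4.95$. The splitting \eqref{opt} of the same $\beta$ gives $99/101$.
\item For $\alpha\le1/L$, the diagonal entries of $H_{m,\delta}$ are at least $-1$. So $\eta=(\zeta+\zeta^\perp)/\sqrt2$ satisfies $\eta^TH_{m,\delta}\eta>0$ once $\delta s_m/m>2$. Divergence thus occurs for every $\tau$ as soon as $\delta>4\sqrt\kappa/(\kappa-1)$. This is consistent with \cite{GZ}, where $\delta=O(\kappa^{-2})$.
\end{itemize}
\end{remark}

\subsection{The size of the bias}
For a fixed metric, a shorter step gives a more accurate equilibrium \cite[Section 4.2]{GZ}, so the long step has a price. For arbitrary metrics this advantage of short steps disappears.

\begin{theorem}[Optimal order of the bias]\label{thm_floor}
Let $\bV=\bR^2$, $B(x,y)=y$ and $f(x,y)=\frac12(x^2+y^2)-y$. Fix any $(\alpha,\tau)$ with $\beta<2/L$. For all sufficiently small $\delta>0$ there is a periodic sequence $(M_k,\tS_k)$, satisfying Assumption~\ref{asm} with $\delta_k\le\delta$, for which every trajectory obeys
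\[
\limsup_{k\to\infty}\sE(u_k,u^\star)\ge\frac{(\kappa-1)\delta}{18}.
\]
\end{theorem}

In this example $G\le\sqrt L$, so the last term in \eqref{floor} is at most $\kappa\delta$.

\begin{proof}
Let $n=\lceil1/\tau\rceil$ and $S=(L+\mu)/2$. Alternate $n$ steps with $(\sigma_k,\delta_k)=(\rho,\delta)$ and $n$ steps with $(\sigma_k,\delta_k)=(-\rho,0)$, using
\[
M_k^{-1}=S\begin{pmatrix}1&\sigma_k\\\sigma_k&1\end{pmatrix},\qquad\tS_k=\frac S{1-\delta_k}.
\]
The eigenvalues of $M_k^{-1}$ are $\mu$ and $L$, and $S_k=S$. With $C=(1-\rho^2)S\in(0,L)$, the iteration becomes
\begin{align*}
x_{k+1}&=(1-\beta C)x_k+\sigma_k(y_{k+1}-y_k),\\
y_{k+1}&=(1-\tau)y_k+\tau\delta_k\bigl(y_k-\alpha S(\sigma_kx_k+y_k-1)\bigr).
\end{align*}
At $\delta=0$ this system is linear and triangular, with diagonal entries of modulus less than $1$. For small $\delta$ it therefore has a globally attracting periodic orbit, which is smooth in $\delta$ and vanishes at $\delta=0$. Let $(\dot x_k,\dot y_k)$ be its derivative at $\delta=0$.

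In the first half period $\dot y_{k+1}=(1-\tau)\dot y_k+\tau\alpha S$, and in the second $\dot y_{k+1}=(1-\tau)\dot y_k$. With $q=(1-\tau)^n\le\exp(-1)$, the sequence $\dot y_k$ thus rises by $\alpha S(1-q)/(1+q)$ in the first half and falls by the same amount in the second. Summing the first equation over a period, and using $n\tau\le2$ and $\rho/(1-\rho^2)\ge(\kappa-1)/4$, we get
\[
\frac1{2n}\sum_{k=0}^{2n-1}\dot x_k=\frac\rho{1-\rho^2}\cdot\frac{1-q}{n\tau(1+q)}\ge\frac{\kappa-1}4\cdot\frac{0.46}2>\frac{\kappa-1}{18}.
\]
Since $u^\star=0$ and $\sE(u_k,0)\ge x_k$, the claim follows.
\end{proof}

\section{Convergence to the true minimizer}\label{sec_mult}
The bias is caused by $\nabla f(u^\star)=-B^Tp^\star$, where $p^\star$ is the Lagrange multiplier. Adding a linear term to $f$ leaves $D_f$ unchanged, so we may estimate $p^\star$ along the way. With a fixed SPD operator $Q$ on $\bQ$, consider
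\begin{equation}\label{mult}
\begin{aligned}
v_k&=\tP_k\xi_k,&\xi_k&=u_k-\alpha M_k^{-1}\bigl(\nabla f(u_k)+B^Tp_k\bigr),\\
u_{k+1}&=(1-\tau)u_k+\tau v_k,\qquad&p_{k+1}&=p_k+\alpha^{-1}Q^{-1}Bv_k.
\end{aligned}
\end{equation}
For a fixed metric, $\tau=1$ and $Q=\tS-S$, this is a preconditioned form of the primal--dual method of \cite{LV,DST}. With the parameters \eqref{opt} it tolerates arbitrary metrics.

\begin{theorem}[Exact linear convergence]\label{thm_mult}
Use the parameters \eqref{opt} in \eqref{mult}, and let
\[
\cE_k=D_f(u_k,u^\star)+\frac\beta2\|p_k-p^\star\|_Q^2.
\]
If $R_k\ple Q$ for all $k$, then $\sum_kD_f(u_k,u^\star)\le\cE_0/\tau$, and so $u_k\to u^\star$. If moreover $2S_k\ple\tS_k\ple Q\ple\chi S_k$ for all $k$, then
\[
\cE_{k+1}\le\Bigl(1-\min\Bigl\{\frac\tau{1+4\chi},\frac1{4\chi^2}\Bigr\}\Bigr)\cE_k.
\]
\end{theorem}
\begin{proof}
Take $w=u^\star$ and $u=u_k$ in \eqref{notation}. Let $D_k=D_f(u_k,u^\star)$, $q_k=p_k-p^\star$, $\lambda_k=\alpha^{-1}\tS_k^{-1}B\xi_k$ and $d=(u_k-v_k)/\alpha$. Then
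\[
Bv_k=\alpha R_k\lambda_k,\qquad d=g+M_k^{-1}B^T(q_k+\lambda_k),\qquad q_{k+1}=q_k+Q^{-1}R_k\lambda_k.
\]
Since $e-\alpha d=v_k-u^\star$, we have $\Gamma(d)=-\alpha\langle q_k+\lambda_k,R_k\lambda_k\rangle$. Put $Z_k=\frac\beta2\langle\lambda_k,R_k\lambda_k\rangle$. Lemma~\ref{lem_opt} and $R_kQ^{-1}R_k\ple R_k$ give
\begin{align*}
D_{k+1}&\le\rho^2D_k-\beta\langle q_k,R_k\lambda_k\rangle-2Z_k,\\
\frac\beta2\|q_{k+1}\|_Q^2&\le\frac\beta2\|q_k\|_Q^2+\beta\langle q_k,R_k\lambda_k\rangle+Z_k.
\end{align*}
Adding these, we obtain
\begin{equation}\label{dissip}
\cE_{k+1}\le\cE_k-\tau D_k-Z_k,
\end{equation}
which proves the first claim.

For the second, the definition of $\lambda_k$ gives $S_kq_k=\alpha^{-1}B(e-\alpha g)-\tS_k\lambda_k$. Since $2\alpha\mu\ge1$ and $(g,e)\ge\mu\|e\|^2$,
\[
\|B(e-\alpha g)\|_{S_k^{-1}}^2\le\|e-\alpha g\|^2\le\alpha^2\|g\|^2\le2\alpha^2LD_k.
\]
From $\tS_k\ple\chi S_k$ and $\tS_k\ple2R_k$ we get $\|\tS_k\lambda_k\|_{S_k^{-1}}^2\le2\chi\langle\lambda_k,R_k\lambda_k\rangle$. As $\beta L\le2$, it follows that
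\[
\frac\beta2\|q_k\|_Q^2\le\frac{\beta\chi}2\|S_kq_k\|_{S_k^{-1}}^2\le4\chi D_k+4\chi^2Z_k.
\]
Hence $\cE_k\le(1+4\chi)D_k+4\chi^2Z_k$, and \eqref{dissip} completes the proof.
\end{proof}

\begin{remark}
The conditions of Theorem~\ref{thm_mult} can be met by scaling.
\begin{itemize}
\item Suppose that operators $\widehat S_k$ satisfy (A2) with a common level $\delta<1$. By (A1), $\kappa^{-1}S_0\ple S_k\ple\kappa S_0$. So $\tS_k=2\widehat S_k$ and $Q=2\kappa(1-\delta)^{-1}\widehat S_0$ satisfy all the conditions, with $\chi=2\kappa^2(1-\delta)^{-2}$. The extra work per iteration is one application of the initial preconditioner.
\item In the quasilinear elliptic problem of \cite[Section 7.2]{GZ}, $M_k$ is the diagonal of a mass matrix whose weight is bounded above and below. On shape-regular meshes, (A1) therefore holds with constants independent of the mesh size. With any multigrid preconditioner satisfying (A2) uniformly in the mesh, \eqref{mult} converges globally to the exact discrete solution at a mesh-independent rate. No continuity of the multigrid operator with respect to the iterate has to be verified.
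\end{itemize}
\end{remark}

\section{Conclusion}\label{sec_concl}
The splitting of the effective step into a step size and a relaxation parameter is invisible for exact projections, but it decides the stability of IPPGD under variable metrics. For $\tau\le1$, unconditional contraction holds exactly in the region \eqref{region}. One pair in that region attains the optimal factor of the exact method at every inexactness level. The remaining bias is of optimal order and can be removed by a multiplier update. These are worst-case results, and the parameters require bounds on $\mu$ and $L$. We do not claim that the rate in Theorem~\ref{thm_mult} is optimal, and we have not studied how to choose the parameters adaptively.

\end{document}
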